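# Hierarchical Federated Learning on Unbalanced Data: The Optimal Noise Term for Smooth Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL), each client is weighted by its share $p_k$ of the data. Existing non-convex guarantees for weighted aggregation charge the gradient noise a factor of at least $\sum_kp_k^2$. We show that this factor is not optimal. Suppose that every client loss is smooth and that all $n$ clients draw equally many independent stochastic gradients of bounded variance. A synchronous aggregation rule that gives large clients a longer memory then replaces the factor by $V=(\sum_kk^{1/3}p_k^2)^{3/2}$, where $p_1\ge\dots\ge p_n$. This is never larger, and it can be smaller by a factor of order $n^{1/3}$. For any positive bounds on data dissimilarity, long horizons and unrestricted dimension, no randomized algorithm improves on $V$ by more than an absolute constant. We also determine the noise term at every finite horizon, provided the dissimilarity bound within regions is at most the one between regions.

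**Keywords:** Parameter Aggregation, Hierarchical Federated Learning, Unbalanced Data, Lower Bounds.

## 1. Introduction

Federated learning trains one model from datasets that remain with their owners [2]. In its hierarchical form, clients report to regional parameter servers (RPSs), which report to a central parameter server (CPS). The loss of client $k$ enters the objective with weight $p_k$, its share of the data. These shares are rarely equal.

Chen, Zhou and Zhou [1] analyze such a system with $\kappa_1$ local rounds per regional aggregation, $\kappa_2$ regional aggregations per global one, and $B$ global aggregations. Their Theorem 1 bounds the average squared gradient under synchronous aggregation. The bound contains a factor $2^{B\kappa_1\kappa_2}$, and its noise term grows with the number of clients. When the noise is independent across clients, other analyses avoid both defects [4–7]. After $T=B\kappa_1\kappa_2$ local rounds, their leading term is
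$$\sqrt{L\Delta\sigma^2\|p\|_2^2/T},\tag{1}$$
where $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the noise variance.

Two questions remain. 1) The term (1) is optimal for equal weights, but is the loss of speedup under unequal weights necessary? 2) Clients of one region often hold similar data. How far can small clients then stand in for a large neighbor?

Our answer starts from a simple observation. The largest clients may cause most of the variance while holding only a small part of the total weight. Their part of the gradient then changes slowly, so it can be averaged over many periods. The contributions are the following.

- **A faster rate.** For smooth client losses and independent noise, and with no bound on dissimilarity, a new synchronous rule attains
$$O\Big(\frac{L\Delta}{B}+\sqrt{\frac{L\Delta\sigma^2V}{T}}+\frac{\sigma^2\|p\|_2^2}{T}\Big),\qquad V=\Big(\sum_{k=1}^nk^{1/3}p_k^2\Big)^{3/2}.\tag{2}$$
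Under ordered two-level dissimilarity bounds, the last two terms improve to an explicit quantity $\varepsilon_*^2$ (Theorem 1).
- **A matching lower bound.** In unrestricted dimension, every randomized algorithm has error of order at least $\min\{\varepsilon_*^2,L\Delta\}$, even with free communication. The term $L\Delta/B$ is also necessary when regions may be sufficiently dissimilar and none holds more than half of the data (Theorem 2).
- **A strict separation.** Weighted model averaging with a constant learning rate $\eta\le1/L$ really does incur (1) at long horizons (Proposition 1).

The algorithm differs from that of [1]: clients accumulate gradients between global aggregations instead of moving their models. The lower bound also covers methods with local steps. The asynchronous mode of [1] is not analyzed here.

Section 2 reviews earlier work, and Section 3 gives the model and the aggregation rule. Section 4 proves the bounds. Section 5 compares the rates, and Section 6 concludes.

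## 2. Related Work

We first discuss guarantees for HFL, and then lower bounds and the techniques that we borrow.

Liu et al. [3] analyze client-edge-cloud averaging with exact gradients. Wang et al. [4] give polynomial bounds for hierarchical SGD with equal weights, in terms of upward and downward divergences. Castiglia et al. [5] allow unequal weights with IID data, and Wang et al. [6] allow them in a single layer with non-IID data. Fang et al. [7] remove the dissimilarity assumption by gradient correction at several time scales. In all of [4–7], the leading noise term is governed by the sum of the squared aggregation weights.

Arjevani et al. [9] prove that SGD is optimal on one machine, which makes (1) optimal for equal weights. Lu and De Sa [11] and Patel et al. [12] add communication lower bounds, also for equal weights. Tyurin and Richtárik [13] find the optimal time for heterogeneous workers of unequal speed when only the average loss is smooth. Our improvement uses the smoothness of each client loss, which [1, 4, 7] also assume. Tyurin [14] studies which further assumptions help workers of unequal speed. That work measures distance to a solution and leaves the non-convex case open. To our knowledge, the optimal dependence on unequal weights has not been determined before.

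Several of our tools are known.

- Treating the summands of an objective at different time scales is the idea of gradient sliding [15].
- Momentum is used to average noise in [16, 17]. Our filter is Brown's double exponential smoothing [18], and we add its errors by a Littlewood–Paley type argument.
- Chain functions, random embeddings and soft projections come from Carmon et al. [8], and oracles that reveal a coordinate with small probability come from [9].
- Alternating the links of a chain between machines goes back to Arjevani and Shamir [10].

The new elements are the assignment of memories by weight rank, and a hard instance that forces all of these time scales to be tracked at once.

## 3. A Hierarchical Federated Learning Framework

This section fixes the model and then defines the aggregation rule.

### 3.1. The description of the HFL model

There are $n$ clients with weights $p_1\ge\dots\ge p_n>0$ summing to one, partitioned into regions. An RPS that holds data counts as one more client of its region. The global loss is $f=\sum_kp_kf_k$. The regional loss $f^{(s)}$ is the $p$-weighted average of the losses in region $s$.

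Each client draws one stochastic gradient per local round. Regions exchange information only at the end of each of the $B$ *periods*, and a period has $\kappa=\kappa_1\kappa_2$ rounds.

**Table 1.** Main notation

| Notation | Description |
|---|---|
| $T=B\kappa$ | Number of stochastic gradients per client |
| $L,\Delta,\sigma$ | Positive constants of Assumptions 1 and 2 |
| $\zeta_0,\zeta_1$ | Dissimilarity within and between regions; $\zeta_2=\infty$ |
| $\mathcal M$ | The powers of two in $[1,n]$ |
| $c,C$ | Positive absolute constants, which may change between lines |
| $\asymp$ | Equality up to absolute constant factors |

Let $A_0$ be the identity on $\mathbb R^n$. Let $A_1$ replace each entry by the unweighted mean over its region, let $A_2$ replace it by the unweighted mean over all clients, and let $A_3=0$. The maps $\Pi_\ell=A_\ell-A_{\ell+1}$, $\ell=0,1,2$, are mutually orthogonal projections, and
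$$p=\sum_{\ell=0}^2\Pi_\ell A_\ell p.\tag{3}$$
Rank the entries of $A_\ell p$ in decreasing order, breaking ties in a fixed way. Let $P_\ell(m)$ be the sum of the first $m$ entries, with $P_\ell(m)=1$ for $m\ge n$.

For $\varepsilon>0$ put
$$a_m=\Big(\frac{L\Delta\sigma^2}{\varepsilon Tm}\Big)^{1/3},\qquad b_m=\frac{\sigma}{\sqrt{Tm}},$$
$$\mathcal E_\ell(\varepsilon)=\min_{j\in\{1,2,4,\dots\}}\Big\{\zeta_\ell^2P_\ell(j-1)^2+\sum_{m\in\mathcal M,\ m\ge j}(a_m^2+b_m^2)P_\ell(m)^2\Big\},\tag{4}$$
where $\infty\cdot0=0$. The first term is the cost of spreading the $j-1$ largest weights over similar clients. The second is the cost of tracking the others.

The sum of the three functions $\mathcal E_\ell$ is positive, continuous and non-increasing. So there is a unique $\varepsilon_*>0$ with
$$\varepsilon_*^2=\mathcal E_0(\varepsilon_*)+\mathcal E_1(\varepsilon_*)+\mathcal E_2(\varepsilon_*).\tag{5}$$
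From now on $a_m$ is evaluated at $\varepsilon_*$, and $j_\ell$ is a corresponding minimizer in (4). Note that $j_2=1$.

### 3.2. A weight-adaptive parameter aggregation method for HFL

A *block* is a pair $(\ell,m)$ with $m\in\mathcal M$ and $m\ge j_\ell$. Let $r^{\ell,m}$ be the restriction of $A_\ell p$ to the ranks in $[m,2m)$. It has at most $m$ non-zero entries, each at most $P_\ell(m)/m$. Hence
$$\|r^{\ell,m}\|_1\le P_\ell(m),\qquad\|r^{\ell,m}\|_2^2\le P_\ell(m)^2/m.\tag{6}$$
The block has weight vector $q^{\ell,m}=\Pi_\ell r^{\ell,m}$. Its memory and smoothing rate are
$$\tau_m=\frac{\sigma^2}{\kappa ma_m^2}=\frac{a_m\varepsilon_*B}{L\Delta},\qquad\alpha_m=\min\{1,1/\tau_m\}.\tag{7}$$
The memory is thus proportional to $m^{-1/3}$.

**Algorithm 1.** Aggregation with rank-dependent memory

*Input:* $w_0$, a learning rate $\eta$, and $B\ge2$. Put $B'=\lfloor B/2\rfloor$.

1. During the first $B-B'$ periods, client $k$ averages its gradients at $w_0$ into $\bar g_k$. Each block initializes two buffers $x=x'=\sum_kq_k^{\ell,m}\bar g_k$.
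2. For $t=0,\dots,B'-1$:
   - Client $k$ averages $\kappa$ gradients at $w_t$ into $g_{k,t}$.
   - Each block sets $x\leftarrow(1-\alpha_m)x+\alpha_m\sum_kq_k^{\ell,m}g_{k,t}$, and then $x'\leftarrow(1-\alpha_m)x'+\alpha_mx$.
   - The CPS sets $w_{t+1}=w_t-\eta v_t$, where $v_t$ is the sum of $2x-x'$ over all blocks.

The rule is linear. Each RPS can therefore keep its own part of the $O(1+\log n)$ buffers and upload only its part of $v_t$. Every link carries one vector per period in each direction.

## 4. The Analysis of Convergence

**Assumption 1 (Lipschitz gradient).** Every $f_k$ is $L$-smooth, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance and dissimilarity).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. For every $w$ and every client $k$ of region $s$,
$$\|\nabla f_k(w)-\nabla f^{(s)}(w)\|\le\zeta_0,\qquad\|\nabla f^{(s)}(w)-\nabla f(w)\|\le\zeta_1,$$
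where $0\le\zeta_0\le\zeta_1\le\infty$.

The constants $\zeta_0,\zeta_1$ play the roles of $\epsilon_k,\epsilon_s$ in [1]. Setting both to $\infty$ removes the dissimilarity condition. Independence across clients is not assumed in [1], but it underlies the speedups in [4–7].

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with $\eta=\min\{1/(2L),\ \Delta/(21B\varepsilon_*^2)\}$ satisfies
$$\frac1{B'}\sum_{t=0}^{B'-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{12L\Delta}{B}+276\,\varepsilon_*^2.$$

*Proof.* For $t<0$ put $w_t=w_0$ and $g_{k,t}=\bar g_k$. For $t>B'$ put $w_t=w_{B'}$. Define
$$\mu_{m,i}=\alpha_m(1-\alpha_m)^i\quad(i\ge0),\qquad K_m=2\mu_m-\mu_m*\mu_m.$$
The output $2x-x'$ of a block is the convolution of its input with $K_m$. Young's inequality gives $\|K_m\|_1\le3$ and $\|K_m\|_2^2\le9\alpha_m$.

Write $G_t^{\ell,m}=\sum_kq_k^{\ell,m}\nabla f_k(w_t)$. With sums running over blocks,
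$$\nabla f(w_t)-v_t=\underbrace{\nabla f(w_t)-\sum G_t^{\ell,m}}_{E^1_t}+\underbrace{\sum\big(G^{\ell,m}-K_m*G^{\ell,m}\big)_t}_{E_t^2}+\underbrace{\sum(K_m*G^{\ell,m})_t-v_t}_{E_t^3}.$$

*The reweighting error $E^1$.* Two client gradients differ by at most $2\zeta_0$ within a region, and by at most $4\zeta_1$ in general. Since $\Pi_\ell$ is symmetric, every $r\in\mathbb R^n$ satisfies
$$\Big\|\sum_k(\Pi_\ell r)_k\nabla f_k\Big\|\le4\zeta_\ell\|r\|_1\qquad(\ell=0,1).$$
The ranks omitted at level $\ell$ have mass $P_\ell(j_\ell-1)$. By (3) and (5),
$$\|E_t^1\|^2\le\Big(4\sum_{\ell=0}^1\zeta_\ell P_\ell(j_\ell-1)\Big)^2\le32\varepsilon_*^2.\tag{8}$$

*The lag $E^2$.* Fix a block and drop its indices. The increments $D_t=G_t-G_{t-1}$ have finite support. Since $\|q\|_1\le2\|r\|_1$, (6) gives
$$\sum_t\|D_t\|^2\le4L^2P_\ell(m)^2\eta^2\sum_{t<B'}\|v_t\|^2.$$

The map $G\mapsto G-K*G$ is the square of the map $G\mapsto G-\mu*G$, and
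$$(G-\mu*G)_t=\sum_{i\ge0}(1-\alpha)^{i+1}D_{t-i}.$$
So $G-K*G$ is obtained from $D$ by the Fourier multiplier
$$\frac{(1-\alpha)^2(1-u)}{(1-(1-\alpha)u)^2},\qquad|u|=1.$$
With $d=|1-u|$, its modulus is
$$\frac{(1-\alpha)^2d}{\alpha^2+(1-\alpha)d^2}\le\tau_m\min\Big\{\tau_md,\frac1{\tau_md}\Big\}.$$
Indeed, the left side vanishes if $\alpha=1$, and otherwise $\alpha=1/\tau_m$.

Consecutive memories differ by the factor $2^{1/3}$. At each frequency, the squared minima therefore sum over all blocks to at most $3\cdot2/(1-2^{-2/3})\le18$. Apply Cauchy–Schwarz at each frequency, and then Parseval's identity, (7) and (5). On every sample path,
$$\sum_t\|E_t^2\|^2\le72L^2\eta^2\sum_{(\ell,m)}\tau_m^2P_\ell(m)^2\sum_{t<B'}\|v_t\|^2\le72\Big(\frac{\eta B\varepsilon_*^2}{\Delta}\Big)^2\sum_{t<B'}\|v_t\|^2\le\frac16\sum_{t<B'}\|v_t\|^2.\tag{9}$$

*The noise $E^3$.* The sampling errors of the $\bar g_k$ and of the $g_{k,t}$, $t\ge0$, are pairwise orthogonal in $L^2$. Their variances are at most $2\sigma^2/T$ and $\sigma^2/\kappa$ respectively.

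Up to sign, the errors of step $t-i\ge0$ enter $E_t^3$ with the coefficient vector $\sum_\ell\Pi_\ell\sum_mK_{m,i}r^{\ell,m}$. The projections are mutually orthogonal, and the $r^{\ell,m}$ of one level have disjoint supports. So this vector has squared norm at most $\sum K_{m,i}^2\|r^{\ell,m}\|_2^2$. The same holds for the $\bar g_k$, with $K_{m,i}$ replaced by $\sum_{i>t}K_{m,i}\in[-3,3]$. By (5)–(7),
$$\mathbb E\|E_t^3\|^2\le\sum_{(\ell,m)}\frac{P_\ell(m)^2}{m}\Big(\frac{9\alpha_m\sigma^2}{\kappa}+\frac{18\sigma^2}{T}\Big)\le18\varepsilon_*^2.\tag{10}$$

*Descent.* Smoothness and $\eta L\le1/2$ give
$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2-\frac\eta4\|v_t\|^2+\frac{3\eta}2\sum_{i=1}^3\|E_t^i\|^2.$$
Sum over $t$. By (9), the terms in $v_t$ absorb the lag. Taking expectations and using (8) and (10), the average squared gradient is at most $2\Delta/(\eta B')+150\varepsilon_*^2$. The claim follows from $B'\ge B/3$. ∎

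We next put $\varepsilon_*$ in closed form, using a discrete Hardy inequality. Let $m,m'$ range over consecutive powers of two. If $\rho_m\ge0$, $e_m>0$, and $e_m/e_{m'}\le(m'/m)^{1/3}$ for $m'\le m$, then
$$\sum_me_m^2\Big(\sum_{m'\le m}\rho_{m'}\Big)^2\le25\sum_me_m^2\rho_m^2.\tag{11}$$
This is Young's inequality for the kernel $(2^{-i/3})_{i\ge0}$, whose sum is below 5.

**Corollary 1.** We have
$$\varepsilon_*^2\le C\Big(\sqrt{L\Delta\sigma^2V/T}+\sigma^2\|p\|_2^2/T\Big),$$
so Algorithm 1 attains (2). The reverse inequality holds, with another constant, whenever $\varepsilon_*<\zeta_0p_1$. In particular, it holds for all large $T$ if $\zeta_0>0$.

*Proof.* For $\theta\in\{2/3,1\}$,
$$\sum_{m\in\mathcal M}m^{-\theta}P_0(m)^2\asymp\sum_kk^{1-\theta}p_k^2.$$
For the upper estimate, apply (11) with $\rho_m=\sum_{m/2<k\le m}p_k$, and then Cauchy–Schwarz. For the lower estimate, use $p_k\le P_0(m)/m$ for $m\le k<2m$. Consequently
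$$X:=\sum_{m\in\mathcal M}(a_m^2+b_m^2)P_0(m)^2\asymp\Big(\frac{L\Delta\sigma^2V}{\varepsilon_*T}\Big)^{2/3}+\frac{\sigma^2\|p\|_2^2}{T}.$$
Averaging gives $P_\ell\le P_0$, so taking $j=1$ in (4) shows $\varepsilon_*^2\le3X$. If $\varepsilon_*<\zeta_0p_1$, then necessarily $j_0=1$, and $\varepsilon_*^2\ge X$. Solving for $\varepsilon_*$ proves both claims. ∎

Theorem 1 of [1] concerns a single regional loss. To cover that case, let the RPS act as the server, regard each client as its own region, and set $\zeta_0=\zeta_1=\epsilon_k$. Then (2) holds for the regional gradient, with the regional weights and gap, and with $B\kappa_2$ in place of $B$.

We now turn to lower bounds. An algorithm may be randomized and may query arbitrary points adaptively. It is defined in every dimension and returns a point $\hat w$.

**Theorem 2.** Fix the weights, the regions and the constants of Assumptions 1 and 2. Consider any algorithm that queries each client at most $T$ times.

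(a) Even if communication is free, some instance satisfying both assumptions has
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\min\{\varepsilon_*^2,L\Delta\}.$$

(b) Suppose that regions exchange information only at $B$ global aggregations and that no region has weight above $1/2$. Then some such instance has
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\min\{\zeta_1^2,L\Delta/B\}.$$

Thus the minimax error is of order $\varepsilon_*^2+L\Delta/B$ when $\varepsilon_*^2\le L\Delta$, $B\ge\max\{2,L\Delta/\zeta_1^2\}$, and no region has weight above $1/2$.

The proof uses a chain in which each link is locked by several *keys*, one for each time scale. A clock variable selects the keys that are currently visible.

**The hard function.** Fix two $C^\infty$ functions.

- The step $\psi$ is non-decreasing, equals 0 on $(-\infty,1/2]$, and equals 1 on $[1,\infty)$.
- The bump $\beta$ takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$.

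Put $\Phi(t)=\int_{-\infty}^t\beta$ and $\varphi=\Phi-\Phi(0)$, so that $|\varphi(t)|\le\min\{|t|,2\}$.

Take an integer $N\ge1$ and finitely many numbers $\lambda_m\ge1/2$ and $\rho_m>0$. With $\omega_m=\lambda_m\rho_m$, assume that
$$\sum_m\rho_m\le1,\qquad\frac34\le\sum_m\omega_m^2\le1.$$

The vector $\xi=(s,y,z)$ consists of a clock $s$, links $y_1,\dots,y_N$, and keys $z_{m,l}$ for integers $0\le l\le N/\lambda_m$. We set $y_0=1$. The key $z_{m,l}$ has *mass* $\omega_m^2$. The keys of *position* $i$ are $z_m[i]=z_{m,\lfloor i/\lambda_m\rfloor}$.

Let $\beta_{m,l}(s)=\beta\big((s-l\lambda_m)/(5\lambda_m)\big)$. For given $m$ and $s$, at most 20 of these values are non-zero. If $s\in[i,i+2]$ and $l=\lfloor i/\lambda_m\rfloor$, then $0\le s-l\lambda_m\le\lambda_m+2\le5\lambda_m$, so $\beta_{m,l}(s)=1$.

Let $\delta$ be a small absolute constant. Choose $0<\nu<\min\{1,\min_m\omega_m\}/4$ such that $\nu^2$ times the number of keys is at most $\delta^2$. Define
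$$U(t)=-\int_0^t\min\{1,(|x|-\nu)_+,(2-x)_+\}\,dx,\qquad\Gamma_i(z)=\psi\Big(2\sum_m\omega_m^2\,\psi\big(2z_m[i]/\omega_m\big)\Big),$$
and
$$\begin{aligned}
F_0&=s+\min\{s,0\}^2-2\sum_{i=0}^N\psi(y_i)\Phi(s-i)-\sum_{i=1}^{N-1}\psi(y_{i+1})\Phi(y_i)\\
&\qquad+\sum_{i=1}^NU(y_i)+\frac\delta2\sum_{m,l}(|z_{m,l}|-\nu)_+^2,\\
J_i&=-\delta^2\beta(s-i-1)\,\psi(y_i)\,\Gamma_i(z)\,\Phi(y_{i+1})\qquad(0\le i<N),\\
H_m&=-\delta\lambda_m^2\sum_l\beta_{m,l}(s)\,\varphi(z_{m,l}/\lambda_m),\\
F&=F_0+\sum_iJ_i+\sum_m\rho_mH_m.
\end{aligned}$$
The *keyless* version has no keys and no $H_m$, and has $\Gamma_i\equiv1$.

**Lemma 1.** For a sufficiently small absolute $\delta$, both versions have the following properties.

1. $F_0$, each $H_m$, and the sum of any subset of the $J_i$ are $C$-smooth. Such a sum has gradient norm at most $C\delta^2$, and $\|\nabla H_m\|\le C\lambda_m$.
2. $F(0)-\inf F\le CN$, and $\langle\nabla F(\xi),\xi\rangle$ is bounded below.
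3. If $|y_N|<1/2$, then $\|\nabla F(\xi)\|>\delta^3$.

*Proof.* In this proof the constants $C$ do not depend on $\delta$.

(1) In $F_0$, each link is coupled only to its neighbors and to $s$. The mixed derivative in $s$ and $y_i$ is non-zero for at most four $i$ at any point. The function $U$ and the key penalty have 1-Lipschitz gradients. So $F_0$ is $C$-smooth.

The inner sum in $\Gamma_i$ has gradient norm at most $C(\sum\omega_m^2)^{1/2}$ and a bounded diagonal Hessian. At most four of the $J_i$ are active at any point. Finally, at most 20 terms of $H_m$ are active, and each differentiation of such a term costs a factor $C/\lambda_m$. This gives the remaining claims.

(2) We have $|\sum\rho_mH_m|\le\delta\sqrt{20}\,\|z\|$, so this sum plus the key penalty is at least $-C$. The other terms total at least $-CN$, and $F(0)\le0$.

For each coordinate $h$, the derivative $\partial_hF$ is bounded when $\xi_h$ is bounded, and $\xi_h\partial_hF\ge0$ when $|\xi_h|$ is large. Both statements hold uniformly in the other coordinates. Hence $\langle\nabla F,\xi\rangle$ is bounded below.

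(3) Suppose that $|y_N|<1/2$ and $\|\nabla F\|\le\delta^3$.

*Links.* Every term of $F$ is non-increasing in every link. Also $U'(t)\le-1/4$ if $|t|\ge1/2$ and $t\le1$. So each link is either *on* ($y_j>1$) or *off* ($|y_j|<1/2$). If $y_{j+1}$ were on and $y_j$ off, then $\partial_{y_j}F\le-1$. Therefore exactly $y_1,\dots,y_i$ are on, for some $0\le i<N$.

*Keys.* Put $W_{m,l}=\omega_m\beta_{m,l}(s)\beta(z_{m,l}/\lambda_m)\ge0$. By (1) and the choice of $\nu$,
$$\|\nabla_zF-\delta(z-W)\|\le C\delta^2.$$
Hence $\|z-W\|\le C\delta$. Since $\|W\|\le\sqrt{20}$, also $\|z\|\le C$.

*Clock.* We have $|\partial_sH_m|\le C\delta\|z\|$, so $|\partial_sF_0|\le C\delta$. On the other hand,
$$\partial_sF_0=1+2\min\{s,0\}-2\sum_{j=0}^i\beta(s-j).$$
This is at most $-1$ for $s\le i+1$, and equals 1 for $s\ge i+2$. So $s\in(i+1,i+2)$.

*The next link.* Consider a key of position $i$ with $z_m[i]<\omega_m/2$. If $z_m[i]\ge-\lambda_m$, its entry of $W$ equals $\omega_m$. Otherwise $z_m[i]<-\omega_m$. In both cases it differs from its entry of $W$ by at least $\omega_m/2$.

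Such keys therefore have total mass at most $C\delta^2\le1/4$. The other keys of position $i$ have mass at least $1/2$, so $\Gamma_i=1$. Then $\partial_{y_{i+1}}F\le\partial_{y_{i+1}}J_i=-\delta^2$, a contradiction. In the keyless version the statements about keys are omitted. ∎

**Embedding.** Let $w_0=0$. Give each coordinate $h$ of $\xi$ its own copy of $\mathbb R^D$, and a unit vector $u_h$ in that copy. On the direct sum of these copies, put
$$\varrho(x)=R\,\varphi(\|x\|/R)\,\frac{x}{\|x\|},\qquad\varrho(0)=0.$$
This map is the identity on the ball of radius $R$, and $\|\varrho\|\le2R$. Its Jacobian has norm at most 1 and is $C/R$-Lipschitz.

For $\gamma>0$, write $x=Lw/(C_0\gamma)$ and $\xi_h(w)=\langle u_h,\varrho(x)\rangle$. For any function $Q$ of $\xi$, define
$$\widetilde Q(w)=\frac{C_0\gamma^2}{L}Q(\xi(w)),\qquad\Omega(w)=\frac{C_0\gamma^2}{L}\,4C_1\big(\|x\|-R/2\big)_+^2.$$
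Note that $\|\nabla\widetilde Q\|\le\gamma\sup\|\nabla Q\|$.

**Lemma 2.** Suppose that $F=\sum_kp_kF^{k}$, where each $F^k$ is $C_1$-smooth for an absolute constant $C_1$. Put $f_k=\widetilde{F^k}+\Omega$. For a large absolute $C_0$, and a large $R$ independent of $D$ and the $u_h$:

- every $f_k$ is $L$-smooth;
- $f(0)-\inf f\le C\gamma^2N/L$;
- $\|\nabla f(w)\|\ge\gamma\delta^3/4$ whenever $|y_N(w)|<1/2$.

*Proof.* Take $R$ so large that all $\|\nabla F^k\|\le3C_1R$ on the ball of radius $2R$. By the chain rule, the unscaled losses are then $C$-smooth functions of $x$. This gives the first claim. The second follows from Lemma 1.

If $\|x\|\ge R$, then $\|\nabla f\|/\gamma\ge4C_1R-3C_1R\ge1$.

If $\|x\|<R$, then
$$\nabla f/\gamma=\sum_h\partial_hF\,u_h+\mu\,x/\|x\|,$$
where $\mu\ge0$, and the last term is absent unless $\|x\|>R/2$. If $\mu\le\delta^3/2$, use Lemma 1(3). Otherwise the component along $x$ is $\mu+\langle\nabla F,\xi\rangle/\|x\|$. By Lemma 1(2), this is at least $\delta^3/4$ for large $R$. ∎

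**Masking.** Draw the $u_h$ independently and uniformly. Below we give rules that *disclose* coordinates as the algorithm runs. In the *masked run*, each query is answered with the undisclosed directions replaced by zero.

Each query, and the output, is then determined by the algorithm's seed, the oracle's coins, and the directions disclosed to its author. Conditionally on these, the other directions remain uniform. By Chebyshev's inequality, a given undisclosed coordinate has $|\xi_h|\ge\nu$ with probability at most $4R^2/(D\nu^2)$.

For large $D$, with probability at least $3/4$, all undisclosed coordinates of all the at most $nT+1$ points are thus below $\nu$ in absolute value. Call a rule *valid* if masked and true answers agree at such points. For a valid rule, the two runs coincide on this event, by induction over the queries.

*Proof of Theorem 2.*

**Step 1: choosing a level.** Put $e_m^2=a_m^2+b_m^2$, and define
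$$\mathcal M_\ell=\{m\in\mathcal M:e_m\le\zeta_\ell\},\qquad S_\ell=\sum_{m\in\mathcal M_\ell}e_m^2P_\ell(m)^2.$$

Suppose that $\mathcal M_\ell$ has a least element $j$. Then either $j=1$ or $\zeta_\ell^2<e_{j/2}^2\le2e_j^2$, so $\mathcal E_\ell\le3S_\ell$. If instead $\mathcal M_\ell$ is empty, then $\mathcal E_\ell\le\zeta_\ell^2\le e_{\max\mathcal M}^2\le4S_2$, because $P_2(m)=m/n$. Hence some level has $S_\ell\ge\varepsilon_*^2/12$. Fix it, and let $m$ range over $\mathcal M_\ell$.

Let $I_m$ be the set of clients whose rank in $A_\ell p$ lies in $(m/2,m]$. For the least $m$, use $[1,m]$ instead. Put $\chi^m=A_\ell\mathbf 1_{I_m}$ and $\rho_m=\langle p,\chi^m\rangle$. Then
$$\chi^m_k\ge0,\qquad\sum_m\chi_k^m\le1,\qquad\sum_k\chi_k^m\le m,\qquad P_\ell(m)=\sum_{m'\le m}\rho_{m'}.\tag{12}$$
By (11), at least one of
$$\mathsf a=\Big(\sum_ma_m^2\rho_m^2\Big)^{1/2},\qquad\mathsf b=\Big(\sum_mb_m^2\rho_m^2\Big)^{1/2}$$
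is at least $c\varepsilon_*$.

Both instances for (a) will have the form
$$f_k=h+\sum_m\chi_k^mh_m,\qquad\|\nabla h_m\|\le\zeta_\ell/2.\tag{13}$$
Such losses satisfy the dissimilarity bounds. Any two client gradients differ by at most $\zeta_\ell$, which suffices for $\ell=0$ because $\zeta_0\le\zeta_1$. For $\ell=1$, the losses also coincide within each region. For $\ell=2$, they all coincide.

**Step 2: the case $\mathsf b\ge c\varepsilon_*$.** We use the two-point method [19] in dimension one, with Gaussian noise of variance $\sigma^2$. Put $\theta=\frac14\min\{1,\sqrt{L\Delta}/\mathsf b\}$, and take
$$h=\frac L2w^2,\qquad h_m=\pm\,\theta\,\frac{b_m\rho_m}{\mathsf b}\,b_m\,w,$$
with one common sign. Then (13) holds, and $f=\frac L2w^2\pm\theta\mathsf bw$ has gap at most $\Delta$.

By Jensen's inequality and (12), the squared linear coefficients of the $f_k$ sum to at most $\theta^2\sigma^2/T$. The two laws of the transcript therefore have Kullback–Leibler divergence at most $2\theta^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So for one of the signs, $|f'(\hat w)|\ge\theta\mathsf b$ with probability at least $3/8$. This proves (a) in this case.

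**Step 3: the case $\mathsf a\ge c\varepsilon_*$.** Put $\lambda_m=a_m/\mathsf a$, so that $\sum(\lambda_m\rho_m)^2=1$. Discard the indices with $\lambda_m<1/2$ or $\rho_m=0$. They contribute at most $1/4$ to this sum, so the remaining numbers define a hard function. Set
$$\gamma=c_1\min\{\varepsilon_*,\sqrt{L\Delta}\},\qquad N=\lfloor c_2L\Delta/\gamma^2\rfloor,\qquad F^k=F_0+\sum_iJ_i+\sum_m\chi_k^mH_m.$$
By (12) and Lemma 1, Lemma 2 applies. Choose $c_2$ so that the gap is at most $\Delta$. The constant $c_1$ is chosen last and small. In particular, $N\ge c_2L\Delta/(2\gamma^2)\ge1$.

With $h_m=\widetilde H_m$, we have $\|\nabla h_m\|^2\le C_2\gamma^2\lambda_m^2$. Since $\gamma\lambda_m\le Cc_1a_m\le Cc_1\zeta_\ell$, condition (13) holds.

*The oracle.* At each query, client $k$ draws fresh independent Bernoulli variables $X_m$ with means
$$\pi_{k,m}=\min\{1,\ C_2\gamma^2\lambda_m^2\chi_k^m/\sigma^2\}.$$
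Omitting terms with $\chi_k^m=0$, it returns
$$\nabla h+\sum_m\frac{X_m}{\pi_{k,m}}\,\chi_k^m\,\nabla h_m.$$
This is unbiased. Terms with $\pi_{k,m}=1$ have no variance, so the variance is at most $\sigma^2\sum_m\chi_k^m\le\sigma^2$.

*Disclosure.* Initially only the clock is disclosed. Suppose that the disclosed links are $y_1,\dots,y_i$ when a query with clock value $s$ is made. Before answering, we disclose to everyone:

- the keys $z_{m,l}$ with $X_m=1$ and $\beta_{m,l}(s)\ne0$;
- the link $y_{i+1}$, if $i<N$ and the disclosed keys of position $i$ have mass above $1/4$.

This rule is valid. Near a point whose undisclosed coordinates are below $\nu$, the function $F_0$, all $\Gamma_j$, and the $J_j$ with $j<i$ do not depend on those coordinates. The $J_j$ with $j>i$ vanish there. The term $J_i$ vanishes as well, unless $y_{i+1}$ has just been disclosed. Finally, $\nabla H_m$ is used only if $X_m=1$, and then it involves only the clock and disclosed keys.

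*Counting.* Let $Y_m$ be the number of queries with $X_m=1$. By (12),
$$\mathbb EY_m\le C_2T\gamma^2\lambda_m^2m/\sigma^2.$$
Each such query discloses at most 20 keys of scale $m$. Each of these keys belongs to at most $\lambda_m+1\le3\lambda_m$ positions. So the disclosed mass, averaged over the positions $0,\dots,N-1$, is at most
$$Z=\frac{60}{N}\sum_m\omega_m^2\lambda_mY_m.$$
Since $m\lambda_m^3=L\Delta\sigma^2/(\varepsilon_*T\mathsf a^3)$ for every $m$,
$$\mathbb EZ\le\frac{C\gamma^2L\Delta}{N\varepsilon_*\mathsf a^3}\le\frac{C\gamma^4}{\varepsilon_*^4}\le\frac1{16}.$$

Disclosing $y_N$ requires mass above $1/4$ at every position, and hence $Z>1/4$. By Markov's inequality, this has probability at most $1/4$. With probability at least $1/2$, the true output therefore has $|y_N(\hat w)|<\nu$, and Lemma 2 gives $\|\nabla f(\hat w)\|\ge\gamma\delta^3/4$. Averaging over the directions, some fixed choice of them has $\mathbb E\|\nabla f(\hat w)\|^2\ge c\gamma^2$. This completes (a).

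**Step 4: part (b).** Split the regions into groups 0 and 1, of weights $\varpi_0,\varpi_1\ge1/3$. If some region has weight at least $1/3$, it can form a group alone. Otherwise, add regions to one group until its weight first reaches $1/3$.

Use the keyless function with exact gradients, $N=B+1$, and $\gamma^2=c\min\{\zeta_1^2,L\Delta/B\}$. Every client of group $e$ holds
$$F^k=F_0+\varpi_e^{-1}\sum_{i\equiv e\ (\mathrm{mod}\ 2)}J_i.$$
Lemmas 1 and 2 give both assumptions for small $c$.

During period $b=1,\dots,B$, disclose the clock and $y_1,\dots,y_{b-1}$ to everyone. Disclose $y_b$ as well to the group that holds $J_{b-1}$. That group does not hold $J_b$, and the other group does not hold $J_{b-1}$, so the rule is valid. The groups do not communicate within a period, so the masking argument applies.

The output depends only on the directions of the clock and of $y_1,\dots,y_B$. Thus $|y_N(\hat w)|<\nu$ with probability at least $3/4$, and Lemma 2 proves (b). ∎

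If $\zeta_0>\zeta_1$, Theorem 1 applies after raising $\zeta_1$, and Theorem 2 applies after lowering $\zeta_0$. By Corollary 1, the leading term $\sqrt{L\Delta\sigma^2V/T}$ is therefore optimal for large $T$ whenever both dissimilarity bounds are positive.

## 5. Performance Evaluation

The comparisons in this section are analytical. No experiments were run.

### 5.1. Comparison with weighted model averaging

Consider the synchronous client procedure of [1]. Clients take SGD steps, and their models are averaged with the weights $p$ within regions and globally. Let $\bar w_t$ be the weighted mean of the client models after $t$ rounds. The next statement uses the standard quadratic examples for SGD (compare [20]).

**Proposition 1.** For all periods, every $T\ge2$ and every constant $\eta\le1/L$, there is an instance with identical client losses, satisfying Assumptions 1 and 2, on which
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar w_t)\|^2\ge c\min\Big\{L\Delta,\sqrt{L\Delta\sigma^2\|p\|_2^2/T}\Big\}.$$

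*Proof.* Let $f_k=\frac L2x_1^2+\frac\mu2x_2^2$, where $\mu=\min\{L,1/(2\eta T)\}$. Start at $x_1=0$ and $\frac\mu2x_2^2=\Delta$. Add Gaussian noise of variance $\sigma^2$ to the first coordinate of the gradient. By linearity, $\bar w_t$ follows SGD with noise variance $v=\sigma^2\|p\|_2^2$.

For $t\le T$, the second coordinate contributes $2\mu\Delta(1-\eta\mu)^{2t}\ge\mu\Delta/2$. This settles the case $\mu=L$.

Otherwise $\eta LT>1/2$, and that contribution is at least $\Delta/(4\eta T)$. For $t\ge T/2$, the first coordinate contributes
$$\eta Lv\,\frac{1-(1-\eta L)^{2t}}{2-\eta L}\ge c\,\eta Lv.$$
The claim follows from the inequality of arithmetic and geometric means. ∎

### 5.2. Performance under different weight profiles

Since $kp_k\le1$, Hölder's inequality gives
$$V\le\Big(\sum_kkp_k^2\Big)^{1/2}\|p\|_2^2\le\|p\|_2^2.$$
The leading term in (2) is therefore never worse than (1), up to a constant.

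At high accuracy and fixed periods, the number of rounds is proportional to the noise factor. Suppose that one client has weight $n^{-1/3}$ and the others share the rest equally. Then $\|p\|_2^2\asymp n^{-2/3}$ and $V\asymp1/n$, so Algorithm 1 saves a factor of order $n^{1/3}$.

Table 2 treats Zipf weights. Weighted averaging has full linear speedup only for $\theta<1/2$. With positive dissimilarity bounds, the true threshold is $2/3$.

**Table 2.** Order of the noise factor for $p_k\propto k^{-\theta}$, with $\theta$ fixed

| Exponent | Weighted averaging: $\sum_kp_k^2$ | Optimal: $V$ |
|---|---|---|
| $0\le\theta<1/2$ | $1/n$ | $1/n$ |
| $\theta=1/2$ | $(\log n)/n$ | $1/n$ |
| $1/2<\theta<2/3$ | $n^{-2(1-\theta)}$ | $1/n$ |
| $\theta=2/3$ | $n^{-2/3}$ | $(\log n)^{3/2}/n$ |
| $2/3<\theta<1$ | $n^{-2(1-\theta)}$ | $n^{-3(1-\theta)}$ |

Similarity within regions can reduce the factor further. If $\zeta_0=0$, then $\mathcal E_0=0$, and the proof of Corollary 1 gives (2) with the region-averaged weights $A_1p$ in place of $p$. Equations (4) and (5) describe the intermediate cases.

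## 6. Conclusion

For smooth non-convex client losses with independent noise, the squared norm of the data weights is not the true cost of unbalanced data. Giving the client of rank $k$ a memory proportional to $k^{-1/3}$ reduces this cost to $(\sum_kk^{1/3}p_k^2)^{3/2}$. Under positive dissimilarity bounds, this is optimal up to constants at long horizons and in unrestricted dimension.

The algorithm is tuned with the problem constants, and removing that requirement remains open. So do the exact finite-horizon rate for $\zeta_0>\zeta_1$, and the communication term when one region holds most of the data.
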